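# A Short Proof of Post-selection Validity in Assumption-lean Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuchibhotla, Brown, Buja, George and Zhao (2018a) proposed two families of confidence regions for least squares coefficients after arbitrary variable selection. Their main result asserts finite sample validity of the first family and asymptotic validity of the second. We treat both families by evaluating one inequality at two points, the target and the estimate. This removes the uniform consistency lemma, the matrix perturbation bound and the ratio argument of the original proof. The finite sample assertion is proved exactly as stated. The asymptotic assertion is false as stated: coverage can tend to zero with bounded i.i.d. observations. We prove it under the original assumption with the radius multiplied by $1+o(1)$, and for the original radius under an additional continuity condition.

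## 1. Introduction and Motivation

### 1.1. Motivation of the Problem

An analyst who picks covariates after looking at the data cannot rely on the usual confidence regions. Berk et al. (2013) dealt with this by covering the coefficients of all candidate models at once, for fixed covariates and Gaussian errors. Bachoc, Preinerstorfer and Steinberger (2020) weakened the distributional requirements. Both methods involve a maximum over all candidate models, which is expensive to compute.

Kuchibhotla et al. (2018a), henceforth KBBGZ, avoid this maximum. Their regions are calibrated by the entrywise errors of one sample matrix and one sample vector, and they allow random covariates and misspecification. Their main result has two parts:

- **(T1)** The regions $\hat{\mathcal R}_M$, whose radius involves the candidate parameter, are simultaneously valid at every sample size (their Theorem 4.1).
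- **(T2)** The regions $\hat{\mathcal R}^\dagger_M$, whose radius involves the estimate instead, are simultaneously valid in the limit (their Theorem 4.2).

Most of their proof goes into passing from (T1) to (T2) by way of a uniform bound on the estimation error. We show that this passage is unnecessary.

### 1.2. Overview

The contributions are the following.

1. We derive both guarantees from one inequality. The proofs use only the normal equations and the triangle, Hölder and Cauchy–Schwarz inequalities.
2. We show that putting the estimate in the radius costs an explicit factor $1+\varepsilon_n$, and that this factor is attained.
3. We show that (T2) can fail when the factor is omitted, and give conditions under which it may be omitted.

Two caveats apply. The original proof of (T1) is already short, and ours condenses the same algebra, so the substantial simplification concerns (T2). Also, we do not prove (T2) verbatim, because Proposition 4.1 refutes it. Statements and numbering refer to the June 2018 arXiv text. We have not compared the full text of the journal version (Kuchibhotla et al., 2020).

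Section 2 sets up the problem and reviews earlier arguments. Section 3 contains the whole proof. Section 4 studies the extra factor, with details in Appendices A and B, and none of that material is used in Section 3. Sections 5 and 6 compare the proofs and conclude.

## 2. Notation and Problem Formulation

### 2.1. Notation for Norms and Least Squares

For $M\subseteq\{1,\dots,p\}$, write $v(M)$ and $A(M)$ for the corresponding subvector and principal submatrix. Let $\|A\|_\infty$ be the largest absolute entry of $A$, so that $\|Av\|_\infty\le\|A\|_\infty\|v\|_1$. Let $\mathcal M(k)$ consist of the sets $M$ with $1\le|M|\le k$.

The observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, have finite second moments. Their joint law is otherwise arbitrary. All quantities, including $p$ and $k$, may depend on $n$. Put

$$
\hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \hat\Gamma=\frac1n\sum_{i=1}^nX_iY_i,\qquad \Sigma=\mathbb E\hat\Sigma,\qquad \Gamma=\mathbb E\hat\Gamma .
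$$

The estimate $\hat\beta_M$ and the target $\beta_M$ are any solutions of the normal equations

$$
\hat\Sigma(M)\hat\beta_M=\hat\Gamma(M),\qquad \Sigma(M)\beta_M=\Gamma(M). \tag{1}
$$

### 2.2. Problem Formulation

Let $\mathcal D^\Gamma=\|\hat\Gamma-\Gamma\|_\infty$ and $\mathcal D^\Sigma=\|\hat\Sigma-\Sigma\|_\infty$. For constants $C^\Gamma,C^\Sigma\ge0$, define the events

$$
\mathcal E(s)=\{\mathcal D^\Gamma\le sC^\Gamma,\ \mathcal D^\Sigma\le sC^\Sigma\}.
$$

As in KBBGZ, the constants may be any pair for which

$$
\mathbb P(\mathcal E(1))\ge1-\alpha. \tag{2}
$$

For $\eta\ge0$, define the following subsets of $\mathbb R^{|M|}$:

$$
\begin{aligned}
\hat{\mathcal R}_M&=\big\{\theta:\ \|\hat\Sigma(M)(\hat\beta_M-\theta)\|_\infty\le C^\Gamma+C^\Sigma\|\theta\|_1\big\},\\
\hat{\mathcal R}^\dagger_M(\eta)&=\big\{\theta:\ \|\hat\Sigma(M)(\hat\beta_M-\theta)\|_\infty\le(1+\eta)\big(C^\Gamma+C^\Sigma\|\hat\beta_M\|_1\big)\big\}.
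\end{aligned}
$$

The regions of KBBGZ are $\hat{\mathcal R}_M$ and $\hat{\mathcal R}^\dagger_M(0)$. Denote the simultaneous coverage of the second family by

$$
P_n^\dagger(\eta)=\mathbb P\big(\beta_M\in\hat{\mathcal R}^\dagger_M(\eta)\text{ for all }M\in\mathcal M(k)\big).
$$

Finally, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, set

$$
\Lambda(k)=\min_{M\in\mathcal M(k)}\lambda_{\min}(\Sigma(M)),\qquad \varepsilon_n=\frac{k\mathcal D^\Sigma}{\Lambda(k)}.
$$

Two conditions will appear.

- **(A1)** $\varepsilon_n\to0$ in probability.
- **(A2)** $\lim_{s\uparrow1}\liminf_{n\to\infty}\mathbb P(\mathcal E(s))\ge1-\alpha$.

The first is assumption (A1)(k) of KBBGZ, and (T2) claims that it alone implies $\liminf_n P_n^\dagger(0)\ge1-\alpha$. The second says that shrinking the constants slightly does not abruptly destroy (2).

### 2.3. Earlier Approaches

The only earlier proof of this result known to us is that of KBBGZ. Related deterministic inequalities are developed in Kuchibhotla et al. (2018b, 2019).

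Our ingredients are classical. Residual inequalities of the kind defining $\hat{\mathcal R}_M$ go back to Oettli and Prager (1964), and Cope and Rust (1979) used them for confidence intervals. Bounding the error of a linear system in terms of the computed solution is standard in numerical analysis (Demmel, 1997, Section 2.2). Rosenbaum and Tsybakov (2010, displays (15) and (20)) apply a matrix error bound both at the true parameter and at the estimate. A Euclidean bound in terms of the estimate also occurs inside the proof of Theorem 3.1 of Kuchibhotla et al. (2018b). Our observation is that this device, used in the maximum norm, produces the radius of $\hat{\mathcal R}^\dagger_M$ directly.

## 3. A Direct Approach to Validity

### 3.1. One Inequality for Both Regions

By (1), for every model $M$ and every $\theta\in\mathbb R^{|M|}$,

$$
\begin{aligned}
\big\|\hat\Sigma(M)(\hat\beta_M-\theta)-\Sigma(M)(\beta_M-\theta)\big\|_\infty
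&=\big\|(\hat\Gamma-\Gamma)(M)-(\hat\Sigma-\Sigma)(M)\,\theta\big\|_\infty\\
&\le\mathcal D^\Gamma+\mathcal D^\Sigma\|\theta\|_1 .
\end{aligned}\tag{3}
$$

One term on the left vanishes at $\theta=\beta_M$, and the other vanishes at $\theta=\hat\beta_M$. These two choices give the two theorems.

### 3.2. Finite Sample Validity of $\hat{\mathcal R}_M$

**Theorem 3.1.** *For all $n$ and $p$,*

$$
\mathbb P\big(\beta_M\in\hat{\mathcal R}_M\text{ for all }M\in\mathcal M(p)\big)\ge1-\alpha .
$$

*Moreover, $\mathbb P(\beta_{\hat M}\in\hat{\mathcal R}_{\hat M})\ge1-\alpha$ for every random model $\hat M\in\mathcal M(p)$.*

*Proof.* On $\mathcal E(1)$, inequality (3) at $\theta=\beta_M$ gives $\beta_M\in\hat{\mathcal R}_M$ for every $M$, and in particular for $M=\hat M$. Apply (2). ∎

### 3.3. Asymptotic Validity of $\hat{\mathcal R}^\dagger_M$

**Theorem 3.2.** *Whenever $\varepsilon_n<\infty$, every $M\in\mathcal M(k)$ satisfies*

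$$
\|\hat\Sigma(M)(\hat\beta_M-\beta_M)\|_\infty\le(1+\varepsilon_n)\big(\mathcal D^\Gamma+\mathcal D^\Sigma\|\hat\beta_M\|_1\big). \tag{4}
$$

*Consequently:*

*(a) Under (A1), there are constants $\eta_n\to0$ with $\liminf_nP_n^\dagger(\eta_n)\ge1-\alpha$. Any $\eta_n\ge0$ with $\mathbb P(\varepsilon_n>\eta_n)\to0$ gives this coverage.*

*(b) Under (A1) and (A2), $\liminf_nP_n^\dagger(0)\ge1-\alpha$.*

*Proof.* Let $\delta=\hat\beta_M-\beta_M$. The Cauchy–Schwarz and Hölder inequalities give

$$
\Lambda(k)\|\delta\|_1^2\le k\,\delta^\top\Sigma(M)\delta\le k\|\delta\|_1\|\Sigma(M)\delta\|_\infty . \tag{5}
$$

Hence

$$
\|\hat\Sigma(M)\delta\|_\infty\le\|\Sigma(M)\delta\|_\infty+\mathcal D^\Sigma\|\delta\|_1\le(1+\varepsilon_n)\|\Sigma(M)\delta\|_\infty .
$$

Inequality (3) at $\theta=\hat\beta_M$ reads $\|\Sigma(M)\delta\|_\infty\le\mathcal D^\Gamma+\mathcal D^\Sigma\|\hat\beta_M\|_1$, which proves (4).

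By (4), the regions $\hat{\mathcal R}^\dagger_M(\eta_n)$ all cover on $\mathcal E(1)\cap\{\varepsilon_n\le\eta_n\}$. Under (A1), $\mathbb P(\varepsilon_n>\eta_n)\to0$ if $\eta_n\to0$ slowly enough. This proves (a).

Likewise, for $0<s<1$ the regions $\hat{\mathcal R}^\dagger_M(0)$ all cover on $\mathcal E(s)\cap\{s(1+\varepsilon_n)\le1\}$. Letting $n\to\infty$ and then $s\uparrow1$ proves (b). ∎

### 3.4. Further Remarks

**Remark 3.1** (Generality). Neither proof uses independence, a linear model, or invertibility of $\hat\Sigma(M)$. Nor does it matter that $\hat\Sigma$ and $\hat\Gamma$ are averages, so the proofs also apply to the other estimators in Section 6 of KBBGZ. For fixed covariates $\varepsilon_n=0$, and part (a) holds with $\eta_n=0$. ⋄

**Remark 3.2** (A Computable Enlargement). Suppose that $\hat\Sigma(M)$ is invertible and that $\hat\varepsilon_M:=|M|C^\Sigma/\lambda_{\min}(\hat\Sigma(M))<1$. Take $\theta\in\hat{\mathcal R}_M$ and put $T=\|\hat\Sigma(M)(\hat\beta_M-\theta)\|_\infty$. The calculation (5), applied to $\hat\Sigma(M)$, gives $C^\Sigma\|\theta-\hat\beta_M\|_1\le\hat\varepsilon_MT$. Thus $T\le C^\Gamma+C^\Sigma\|\hat\beta_M\|_1+\hat\varepsilon_MT$, so that

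$$
\hat{\mathcal R}_M\subseteq\hat{\mathcal R}^\dagger_M\big(\hat\varepsilon_M/(1-\hat\varepsilon_M)\big).
$$

One may report the parallelepiped on the right for these models, and $\hat{\mathcal R}_M$ for all others. By Theorem 3.1, this procedure is valid in finite samples without (A1) or (A2). ⋄

## 4. The Role of the Factor $1+\varepsilon_n$

### 4.1. Failure under (A1) Alone

KBBGZ show that the ratio of $\mathcal D^\Gamma+\mathcal D^\Sigma\|\hat\beta_M\|_1$ to $\mathcal D^\Gamma+\mathcal D^\Sigma\|\beta_M\|_1$ tends to one. They then substitute one for the other in an inequality, which is not justified when that inequality is nearly tight. Their final display is printed with $\Sigma(M)$, and in that form it is true by (3). Coverage, however, requires $\hat\Sigma(M)$. The next result shows that the gap cannot be closed.

**Proposition 4.1.** *Let $Y_i$ be uniform on $\{-1,1\}$ and let $B_{ij}$ be Bernoulli$(1/12)$, all independent. Set*

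$$
X_i(j)=Y_i(1-6B_{ij}),\qquad C^\Gamma=6n^{-1/4},\qquad C^\Sigma=24n^{-1/4}.
$$

*There is a sequence $p=p_n$, with $\log p\sim(72/11)\sqrt n$, such that whenever $1\le k=o(n^{1/4})$, condition (A1) holds and*

$$
\mathbb P(\mathcal E(1))\to1,\qquad P_n^\dagger(0)\to0 .
$$

The proof is in Appendix A. For any $\alpha\in(0,1)$, these constants satisfy (2) for all large $n$, so (T2) fails. Smaller constants only shrink the regions, so they fail too.

### 4.2. Validity under Gaussian Approximation

KBBGZ compute their constants through a Gaussian approximation. When such an approximation holds, a logarithmic strengthening of (A1) can take the place of (A2). Let $V\in\mathbb R^q$, with $q=p+p^2$, list the entries of $\hat\Gamma-\Gamma$ and $\hat\Sigma-\Sigma$.

**Proposition 4.2.** *Suppose there are centered Gaussian vectors $G=G_n$ such that $\mathbb P(V\in A)-\mathbb P(G\in A)\to0$ uniformly over rectangles $A=\prod_j[-c_j,c_j]$. If $\varepsilon_n\log(2p)\to0$ in probability, then $\liminf_nP_n^\dagger(0)\ge1-\alpha$.*

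The proof is in Appendix B.

**Remark 4.1** (Fixed Dimension). Let $p$ be fixed, and let the observations be i.i.d. from a fixed law with finite fourth moments and $\Lambda(k)>0$. The central limit theorem then gives both hypotheses, because coordinates of $V$ with zero variance vanish almost surely and the others have continuous limit laws after scaling. In this setting (T2) is correct as stated. ⋄

## 5. Discussion of the Present Proof

The original route from (T1) to (T2) has four steps:

1. Bound $\hat\Sigma(M)-\Sigma(M)$ in operator norm.
2. Use that bound to control the inverse of $\hat\Sigma(M)$.
3. Deduce $\ell_2$ and $\ell_1$ error bounds in terms of $\|\beta_M\|_1$ (Lemma 4.1 and Appendix A of KBBGZ).
4. Exchange $\|\beta_M\|_1$ for $\|\hat\beta_M\|_1$ by a ratio estimate.

Completed correctly, this route gives (4) with the factor $(1-\varepsilon_n)/(1-2\varepsilon_n)$, provided $\varepsilon_n<1/2$.

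Evaluating (3) at the estimate puts $\|\hat\beta_M\|_1$ in the bound from the start, so there is nothing to exchange. It also leaves the population matrix on the left, and that is the matrix whose eigenvalues the assumption controls. The four steps therefore reduce to line (5) and a triangle inequality. The resulting factor $1+\varepsilon_n$ is smaller and needs no smallness condition. It is attained in Remark A.1.

## 6. Conclusions and Future Directions

The two validity results come from inequality (3), read at the target and at the estimate. The second reading carries a factor that tends to one but can still change the limiting coverage from one to zero. Proposition 4.2 gives one condition under which the factor may be dropped. We leave open the weakest such condition when $k$ grows.

## Appendix A. Proof of Proposition 4.1

Put $t=n^{-1/4}$ and $u_j=n^{-1}\sum_iB_{ij}-1/12$. The $u_j$ are independent. Throughout, $n$ is sufficiently large.

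**One-variable models.** We have $X_i(j)Y_i=1-6B_{ij}$ and $X_i(j)^2=1+24B_{ij}$. Therefore

$$
\hat\Gamma(j)=\tfrac12-6u_j,\qquad\hat\Sigma(j,j)=3+24u_j,\qquad\Sigma=\tfrac{11}4I_p+\tfrac14\mathbf 1\mathbf 1^\top .
$$

In particular, $\Lambda(k)\ge11/4$ and $\beta_{\{j\}}=1/6$. If $0\le u_j\le1/12$, then $\hat\beta_{\{j\}}=(\frac12-6u_j)/(3+24u_j)\ge0$, and

$$
\big|\hat\Sigma(j,j)(\hat\beta_{\{j\}}-\beta_{\{j\}})\big|=10u_j,\qquad 6t+24t|\hat\beta_{\{j\}}|=\frac{10t}{1+8u_j}. \tag{6}
$$

For such $u_j$, the region $\hat{\mathcal R}^\dagger_{\{j\}}(0)$ misses its target exactly when $u_j(1+8u_j)>t$.

Choose $w\in[t-4t^2,\,t-3t^2]$ so that $m=n(1/12+w)$ is an integer. This is possible because $nt^2\ge1$. Then $0<w<1/12$ and

$$
w(1+8w)\ge t-4t^2+8t^2(1-4t)^2>t .
$$

So simultaneous coverage fails if some $u_j$ equals $w$.

**Choice of $p$.** Let $H(x)$ be the Kullback–Leibler divergence of Bernoulli$(1/12+x)$ from Bernoulli$(1/12)$. It satisfies

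$$
H(0)=H'(0)=0,\qquad H''(x)=\frac1{(1/12+x)(11/12-x)}.
$$

Thus $H$ is convex, with $H(x)\sim(72/11)x^2$ and $H'(x)\sim(144/11)x$ as $x\to0$. Comparing second derivatives gives $H(-t)\ge H(t)$. Set

$$
p=\big\lceil n^2e^{nH(w)}\big\rceil,\qquad\text{so that}\qquad\log p\sim\tfrac{72}{11}\sqrt n .
$$

**Coverage tends to zero.** Since $m$ is a mode of the Binomial$(n,m/n)$ distribution,

$$
\mathbb P(u_j=w)=e^{-nH(w)}\,\mathbb P\big(\mathrm{Bin}(n,m/n)=m\big)\ge\frac{e^{-nH(w)}}{n+1}.
$$

By independence,

$$
P_n^\dagger(0)\le\mathbb P(u_j\ne w\text{ for all }j\le p)\le e^{-n^2/(n+1)}\to0 .
$$

**The hypotheses hold.** Convexity gives $H(t)-H(w)\ge3t^2H'(w)\ge t^3$. The Chernoff bound $\mathbb P(|u_j|>t)\le e^{-nH(t)}+e^{-nH(-t)}$ then yields

$$
\mathbb P\Big(\max_j|u_j|>t\Big)\le2pe^{-nH(t)}\le4n^2e^{-n^{1/4}}\to0 .
$$

Outside this event, $\mathcal D^\Gamma\le6t$, and the diagonal entries of $\hat\Sigma-\Sigma$ have absolute value at most $24t$.

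For the other entries we use Bernstein's inequality. An average $\bar\xi$ of $n$ i.i.d. centered variables, bounded in absolute value by $b$ and with variance at most $v$, satisfies

$$
\mathbb P(|\bar\xi|>x)\le2\exp\{-nx^2/(2v+2bx/3)\}.
$$

For $j\ne l$, the product $X_i(j)X_i(l)$ takes values in $\{1,-5,25\}$, with mean $1/4$ and second moment $9$. Taking $b=25$ and $v=9$ gives

$$
\mathbb P\Big(\max_{j<l}|(\hat\Sigma-\Sigma)(j,l)|>24t\Big)\le p^2\exp\Big(-\frac{576\sqrt n}{18+400t}\Big)=\exp\Big\{\Big(\frac{144}{11}-32+o(1)\Big)\sqrt n\Big\}\to0 .
$$

Hence $\mathbb P(\mathcal E(1))\to1$. On $\mathcal E(1)$ we have $\varepsilon_n\le96kt/11\to0$, so (A1) holds. ∎

**Remark A.1** (Sharpness). Take $p=k=1$ in this model, and suppose that $0<u_1\le1/12$. Then $\mathcal D^\Gamma=6u_1$, $\mathcal D^\Sigma=24u_1$ and $\varepsilon_n=8u_1$. The identities (6), with $u_1$ in place of $t$, show that (4) holds with equality. ⋄

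## Appendix B. Proof of Proposition 4.2

We use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Theorem 1). If $Z\in\mathbb R^d$ is centered Gaussian with unit coordinate variances, then for all $y\in\mathbb R^d$ and $h>0$,

$$
\mathbb P(Z\le y+h\mathbf 1)-\mathbb P(Z\le y)\le h\big(\sqrt{2\log d}+2\big),
$$

where inequalities between vectors are coordinatewise.

Choose $\eta_n\in(0,1]$ with $\eta_n\log(2p)\to0$ and $\mathbb P(\varepsilon_n>\eta_n)\to0$, and put $s_n=1/(1+\eta_n)$. Write $\mathcal E(s)=\{|V(j)|\le sc_j\text{ for all }j\}$, where each $c_j$ is $C^\Gamma$ or $C^\Sigma$. By (4), (2) and the Gaussian approximation,

$$
P_n^\dagger(0)\ge\mathbb P(\mathcal E(s_n))-o(1)\ge1-\alpha-\Delta_n-o(1),
$$

where

$$
\Delta_n=\mathbb P\big(|G(j)|\le c_j\text{ for all }j\big)-\mathbb P\big(|G(j)|\le s_nc_j\text{ for all }j\big).
$$

It remains to show that $\Delta_n\to0$. Coordinates with zero variance satisfy both constraints almost surely and can be discarded. Rescale the others, together with their $c_j$, to have unit variance.

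Put $L=\log(2q)$, so that $\log4\le L\le2\log(2p)$. Fix $R\ge2$ and let $J=\{j:c_j\le2R\sqrt L\}$. For $j\notin J$ we have $s_nc_j>R\sqrt L$. For $j\in J$ we have $c_j-s_nc_j\le2R\eta_n\sqrt L$.

Apply the Gaussian tail bound to the coordinates outside $J$. If $J$ is nonempty, apply Nazarov's inequality to $(G(J),-G(J))$. Together these give

$$
\Delta_n\le2q\,e^{-R^2L/2}+2R\eta_n\sqrt L\big(\sqrt{2L}+2\big)\le4^{1-R^2/2}+o(1).
$$

Let $n\to\infty$ and then $R\to\infty$. ∎
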